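# Relaxed Logistic Regression in Datastreams without Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract**

The logistic loss of a data stream cannot be approximated in sublinear space. Schwiegelshohn and Sohler [12] relaxed the problem by allowing small perturbations of the points, and gave randomized one-pass sketches for streams with and without deletions. We give short, self-contained proofs of both theorems. Since the loss is monotone, it suffices to know the projection of each point up to a small fraction of the extent. Rounding achieves this for insertions, and a table of moments achieves it when there are deletions. Both algorithms are deterministic, use less memory than the original ones, and lose no factor $1+\epsilon$.

## 1 Introduction

When a dataset is too large to be stored, one would like to evaluate classifiers on a summary built in a single pass. For logistic regression, a summary with bounded relative error reveals whether a given hyperplane separates the two classes, and this takes linear space. Schwiegelshohn and Sohler [12] therefore compare the summary with a slightly perturbed input.

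For a finite multiset $X\subset\mathbb R^d$, put
$$C_X(w,a):=\frac1{|X|}\sum_{x\in X}\langle w,x-a\rangle^2,\qquad \sigma_X(w):=\max_{a\in X}\sqrt{C_X(w,a)}.$$
A map $f:X\to\mathbb R^d$ is a *$\gamma$-bounded perturbation* if
$$|\langle u,f(x)-x\rangle|\le\gamma\,\sigma_X(u)\quad\text{for all }x\in X\text{ and all unit vectors }u.\tag{1}$$
We write $F_\gamma(X)$ for the set of these maps.

**Problem 1** ($\gamma$-relaxed Logistic Regression [12])**.** Let $X^+$ and $X^-$ be the two classes and let $\ell(t):=\ln(1+e^t)$. Define
$$L(w):=\sum_{x\in X^+}\ell(-\langle w,x\rangle)+\sum_{x\in X^-}\ell(\langle w,x\rangle),$$
$$L_\gamma(w):=\max_{f\in F_\gamma(X^+)}\sum_{x\in X^+}\ell(-\langle w,f(x)\rangle)+\max_{f\in F_\gamma(X^-)}\sum_{x\in X^-}\ell(\langle w,f(x)\rangle).$$
The goal is a vector $w$ with $L(w)\le\inf_v L_\gamma(v)$.

Let $d$ be constant and $0<\gamma\le1$. We prove the following.

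**Theorem 1.** *For insertion-only streams of labeled points in $\mathbb R^d$, there is a deterministic one-pass algorithm that stores $O\big((\frac1\gamma\log\frac2\gamma)^d\big)=\tilde O(\gamma^{-d})$ numbers and provides a function $\tilde L$ with*
$$L(w)\le\tilde L(w)\le L_\gamma(w)\quad\text{for all }w\in\mathbb R^d.\tag{2}$$

**Theorem 2.** *For insertion/deletion streams with at most $n$ points present, there is a deterministic one-pass algorithm that achieves (2) and stores $O\big((\frac{\log n}{\gamma})^d\big)$ numbers.*

Theorems 1 and 2 of [12] use $\tilde O\big(\frac{\log^2n}{\epsilon^3}\gamma^{-d}\big)$ and $\tilde O\big(\frac{\log^2n}{\epsilon^3}(\frac{\log n}\gamma)^d\big)$ memory, lose a factor $1+\epsilon$, and hold with high probability. As there, memory is the count of stored numbers. Bit lengths are given in Section 5. Two points in the original formulation need comment.

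*The meaning of "sketch".* The formal guarantees in [12] (Definition 2 and Lemma 4 there) bound the estimate only from above. We also prove the lower inequality in (2), so any minimizer of $\tilde L$ solves Problem 1. One cannot ask instead for a multiplicative approximation of $L_\gamma$ itself, since that takes linear space (Section 3).

*The square root.* As printed in [12], condition (1) has $\sigma_X(u)^2$ on the right, and so compares a length with a squared length. With that definition, the two-sided guarantee is impossible in sublinear space, even up to constant factors (Section 3). This is why we take the root. Our results apply to the printed definition in two ways. The one-sided guarantee of [12] holds on every input, by the remark after Lemma 1. All of (2) holds whenever both classes have $\sigma(u)\ge1$ for all unit vectors $u$, because (1) is then the stricter condition.

### Related Work

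**Classification for Data Streams.** The only earlier proof of these theorems that we know is that of [12]. It subsamples the stream repeatedly at $O(\log n/\epsilon)$ rates and runs an extent sketch from [3] or [4] on each sample. It then uses Chernoff bounds to count points in halfspaces, a discretization of the loss, a VC-dimension bound, and Nisan's generator. Our proof consists of Lemmas 1 to 4 and needs none of these steps and no black box. Later work on logistic regression [9, 10] keeps the unperturbed objective and restricts the input through a complexity parameter.

**Extent Approximation.** Algorithm 1 adapts Chan's doubling technique [4], which was refined in [2, 13]. From it we take the recursion on the dimension and the idea of projecting old points onto a hyperplane along a much longer vector. Those algorithms preserve the extreme points, whereas we keep track of every point. For an absolute error bound, approximate range counting by rounding is standard, see [6].

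**Moments.** The table we store for Theorem 2, and the estimation of the extent by a power sum, are due to Andoni and Nguyen [3], see also [5]. We observe that a single such table already determines the loss in the sense of (2). Moments are known to control Wasserstein distances [8, 11] and have been used as quantile sketches [7]. In particular, the $W_p$ bound of Rigollet and Weed [11] with $p\approx\log n$ implies that $k$ moments determine $n$ numbers in $[-1,1]$ up to $O(\log n/k)$ each. We give a direct argument with an explicit decoder, using a classical kernel of Jackson type.

## 2 Preliminaries

All point sets are multisets, only points that are present may be deleted, and $n\ge2$. The mean of $X$ is $\mu$, and $x[j]$ is the $j$th coordinate of $x$. The *extent* of $X$ along $w$ is
$$D(w,X):=\max_{x\in X}\langle w,x\rangle-\min_{x\in X}\langle w,x\rangle .$$
Expanding the square gives
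$$C_X(w,a)=C_X(w,\mu)+\langle w,a-\mu\rangle^2.\tag{3}$$

**Definition 1** (Projection Sketch)**.** A *$\lambda$-projection sketch* of $X$ returns, for every $w\in\mathbb R^d$, numbers $b_1,\dots,b_{|X|}$ such that
$$|b_i-\langle w,x_i\rangle|\le\lambda\,D(w,X)\quad\text{for all }i,$$
for some enumeration $x_1,x_2,\dots$ of $X$ that may depend on $w$.

**Lemma 1.** *Let $\ell$ be any nondecreasing function. Let $b_1,b_2,\dots$ be the answer of a $\gamma/8$-projection sketch of $X$ to the query $w$, and let $B:=\max_i b_i-\min_i b_i$. Then*
$$\sum_{x\in X}\ell(\langle w,x\rangle)\le\sum_i\ell\Big(b_i+\frac\gamma4B\Big)\le\max_{f\in F_\gamma(X)}\sum_{x\in X}\ell(\langle w,f(x)\rangle).$$

*Proof.* Write $D=D(w,X)$. Each $b_i$ has error at most $\gamma D/8\le D/8$, so $\frac34D\le B\le\frac54D$. Hence
$$\langle w,x_i\rangle\le b_i+\frac\gamma4B\le\langle w,x_i\rangle+\frac\gamma2D.$$
Choose $p,p'\in X$ with $\langle w,p-p'\rangle=D$. The right-hand side equals $\langle w,f(x_i)\rangle$ for the translation $f(x):=x+\frac\gamma2(p-p')$. This translation is $\gamma$-bounded, because (3) gives
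$$|\langle u,p-p'\rangle|\le|\langle u,p-\mu\rangle|+|\langle u,p'-\mu\rangle|\le2\sigma_X(u)$$
for every $u$. Now apply $\ell$ and sum over $i$. □

*Remark.* By symmetry, $\sum_i\ell(b_i-\frac\gamma4B)$ lies between the smallest loss under a perturbation satisfying (1) and the true loss. It is therefore at most the relaxed loss under the printed definition as well.

## 3 Lower Bounds for Stronger Guarantees

This section justifies the two comments in the introduction and is not used in the proofs of the theorems. Like [12], we reduce from indexing with points in convex position. In this problem Alice holds $\beta\in\{0,1\}^n$ and Bob holds an index $t$. Any single message from Alice that lets Bob output $\beta_t$ with probability $2/3$ has $\Omega(n)$ bits [1].

**Proposition 1.** *Let $d=3$. A one-pass algorithm that, given $w$ after the stream, approximates any one of the following within a constant factor with probability $2/3$ needs $\Omega(n)$ bits:*

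1. *$L(w)$;*
2. *a value between the smallest and the largest perturbed loss, when (1) has $\sigma_X(u)^2$ in place of $\sigma_X(u)$;*
3. *$L_\gamma(w)$.*

*Proof.* Alice inserts $(i,i^2,1)$ for $i=2-\beta_1,4-\beta_2,\dots,2n-\beta_n$, and the point $p=(0,16n^2,1)$, all with label $-1$. She sends the memory contents to Bob, who sets $j=2t-1$ and $w_\theta=(2j,-1,\frac12-j^2-\theta)$.

(1) We have $\langle w_0,(i,i^2,1)\rangle=\frac12-(i-j)^2$ and $\langle w_0,p\rangle\le\frac12-16n^2$. Thus $L(Tw_0)\ge T/2$ if $\beta_t=1$, and $L(Tw_0)\le(n+1)e^{-T/2}$ otherwise. For large $T$, Bob learns $\beta_t$.

(2) Let $z$ be a permitted displacement. Since $\sigma_X(e_3)=0$, we have $z[3]=0$. For a unit vector $u\perp e_3$, the direction $u\sin\varphi+e_3\cos\varphi$ gives $|\langle u,z\rangle|\le\gamma\,\sigma_X(u)^2\sin\varphi$ for all small $\varphi>0$. So $z=0$, and part 1 applies.

(3) The function $\sigma_X$ is a seminorm. By Hahn–Banach, for each $w$ some permitted displacement $z$ has $\langle w,z\rangle=\gamma\sigma_X(w)$. Hence $L_\gamma(w)=\sum_x\ell(\langle w,x\rangle+\gamma\sigma_X(w))$. As $\sigma_X(w_\theta)$ does not depend on $\theta$, the choice $\theta=\gamma\sigma_X(w_0)$ gives $L_\gamma(Tw_\theta)=L(Tw_0)$.

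It remains to let Bob compute $\theta$. Under $\langle w_0,\cdot\rangle$, the points other than $p$ lie in an interval of length $4n^2$, and $p$ has distance $A\ge12n^2$ from their mean. So $p$ has distance at least $2A/3$ from the overall mean, and every other point at most $A/3+4n^2\le2A/3$. By (3), $\sigma_X(w_0)^2=C_X(w_0,p)$. Bob computes this from the first and second moments of $X$, which Alice sends in $O(\log n)$ further bits. □

## 4 Streaming Classification Algorithms

By Lemma 1 we only need to maintain projection sketches. Fix $0<\lambda\le\frac12$.

We start with insertions. The plan is to round one coordinate and recurse on the points that share the rounded value. Points are moved only by small multiples of differences of input points. Such a move is small compared with the extent in every direction, however thin the set is.

Let $\delta=2^{-s}$ be the largest power of two with $4^d\delta\le\lambda$. Let $\mathrm{fl}(t)$ be $t$ truncated toward zero to its $s+1$ leading binary digits, with $\mathrm{fl}(0)=0$. Then $|\mathrm{fl}(t)-t|\le\delta|t|$, and each interval $[2^i,2^{i+1})$ contains $1/\delta$ values of $\mathrm{fl}$.

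A *$j$-summary* receives points that agree in their last $d-j$ coordinates, and represents a multiset of points with those same last coordinates. A $0$-summary stores one point and its multiplicity. For $j\ge1$, a $j$-summary stores its first point $o$, a vector $v$ that is initially $0$, and a collection of $(j-1)$-summaries $S_h$, created when first needed. The points of $S_h$ have $j$th coordinate $h$. The $j$-summary represents the union of the multisets represented by the $S_h$, translated by $o$.

**Algorithm 1:** Inserting $x$ into a $j$-summary, $j\ge1$

```
x ← x − o
if |x[j]| > |v[j]| then v ← x
h ← fl(x[j])
if h ≠ 0 then x ← (h / x[j])·x                      (scale)
insert x into S_h
for each existing S_g with 0 < |g| ≤ δ·|v[j]| do
    for each y represented by S_g, with multiplicity, do
        insert y − (g / v[j])·v into S_0            (slide)
    discard S_g
```

**Lemma 2.** *A $d$-summary stores $O\big((\frac1\lambda\log\frac1\lambda)^d\big)$ numbers. Returning $\langle w,y\rangle$ for all represented points $y$ makes it a $\lambda$-projection sketch.*

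*Proof.* After each insertion, every $S_h$ has $h=0$ or $\delta|v[j]|<|h|\le|v[j]|$. This range meets at most $s+1$ intervals $[2^i,2^{i+1})$, so a summary has at most $2(s+1)/\delta+1$ children. The recursion has depth $d$, which gives the space bound.

Fix $w$, and let the *cost* of moving a point from $y$ to $y'$ be $|\langle w,y-y'\rangle|$. Put $\lambda_j:=(4^j-1)\delta\le\lambda$. We show by induction on $j$ that a $j$-summary with input $X$ has moved each point at total cost at most $\lambda_jD$, where $D=D(w,X)$. For $j=0$ nothing moves.

Let $j\ge1$ and translate so that $o=0$. Then $0\in X$, so $|\langle w,x\rangle|\le D$ for all $x\in X$, including every value that $v$ has taken. A scaling or a slide therefore costs at most $\delta D$. Moreover, if all points entering a child have so far cost at most $D/2$, then their extent is at most $2D$, and by induction the child adds a cost of at most $2\lambda_{j-1}D$.

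A point goes through at most four stages: it is scaled, it is moved within one $S_h$ with $h\ne0$, it slides, and it is moved within $S_0$. The running totals are at most $D$ times
$$\delta,\qquad\delta+2\lambda_{j-1},\qquad2\delta+2\lambda_{j-1},\qquad2\delta+4\lambda_{j-1}.$$
All four are at most $\lambda_j\le\frac12$. This justifies the bound for a child, first for $h\neq0$ and then for $h=0$, and completes the induction. □

We turn to deletions. From the moments of $X$ we can sum any polynomial of low degree over $X$. A polynomial that resembles a step function then counts the points beyond a threshold.

**Lemma 3.** *Let $0<\eta\le\frac12$. There is a strictly increasing polynomial $P$ of degree $O(\log n/\eta)$ with*
$$P(-1)=0,\qquad P(-\eta)<\frac1{2n},\qquad P(\eta)>1-\frac1{2n},\qquad P(1)=1.$$

*Proof.* Let $q$ be the least even integer with $2^q\ge4n$, and $r$ the least odd integer with $r\ge\pi/\eta$. Since $\sin r\theta$ is an odd polynomial of degree $r$ in $\sin\theta$, the function $g(u):=\sin(r\arcsin u)/u$ is an even polynomial of degree $r-1$. Put
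$$P(t):=\frac1Z\int_{-1}^tg(u)^q\,du,\qquad Z:=\int_{-1}^1g(u)^q\,du.$$
Then $P$ is strictly increasing on $\mathbb R$, has degree $q(r-1)+1$, and satisfies $P(-1)=0$ and $P(1)=1$.

For $0<u\le1/r$ we have $ru\le r\arcsin u\le\pi/2$, and so $g(u)\ge2r/\pi$. Hence $Z\ge\frac2r(2r/\pi)^q>(2/\eta)^{q-1}$. On $[\eta,1]$ we have $|g(u)|\le1/u$, so $\int_\eta^1g^q\le(1/\eta)^{q-1}$. Therefore $P(-\eta)=1-P(\eta)<2^{1-q}\le\frac1{2n}$. □

**Lemma 4.** *For some $k=O(\log n/\lambda)$, the $\binom{k+d}{d}$ moments*
$$M_\alpha:=\sum_{x\in X}x[1]^{\alpha_1}\cdots x[d]^{\alpha_d},\qquad\alpha_1+\dots+\alpha_d\le k,$$
*form a $\lambda$-projection sketch of every nonempty $X$ with $|X|\le n$.*

*Proof.* Take $P$ and $q$ from Lemma 3 and its proof, with $\eta=\lambda/8$, and let $k:=\deg P\ge q$. For every polynomial $Q$ of degree at most $k$, the sum $\sum_{x\in X}Q(x)$ is a known linear combination of the moments.

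Given $w$, let $a_1\ge\dots\ge a_m$ be the values $\langle w,x\rangle$, and let $D=a_1-a_m$. From the moments we compute $m$, the mean $\bar a$, and
$$R:=\Big(\sum_i(a_i-\bar a)^q\Big)^{1/q}.$$
Since $D/2\le\max_i|a_i-\bar a|\le D$ and $m^{1/q}\le2$, we have $D/2\le R\le2D$. If $R=0$, return $m$ copies of $\bar a$. Otherwise compute from the moments the strictly decreasing polynomial
$$G(t):=\sum_iP\Big(\frac{a_i-t}{4R}\Big),$$
and for $j=1,\dots,m$ return the solution $b_j$ of $G(b_j)=j-\frac12$.

To locate $b_j$, consider $t=a_j\pm4\eta R$. All arguments of $P$ then lie in $[-1,1]$, so all terms lie in $[0,1]$. With the minus sign, the terms with $i\le j$ exceed $1-\frac1{2n}$. With the plus sign, the terms with $i\ge j$ are less than $\frac1{2n}$. Hence
$$G(a_j-4\eta R)>j-\tfrac12>G(a_j+4\eta R).$$
So $b_j$ exists, and $|b_j-a_j|<4\eta R\le\lambda D$. □

*Proof of Theorems 1 and 2.* Maintain a $\gamma/8$-projection sketch of each class. For Theorem 1 use Lemma 2. For Theorem 2 use Lemma 4, adding the monomials of a point to the moments when it is inserted and subtracting them when it is deleted. Given $w$, apply Lemma 1 to $X^-$ with $w$ and to $X^+$ with $-w$, and let $\tilde L(w)$ be the sum of the two estimates. An empty class contributes $0$. □

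Only the monotonicity of $\ell$ was used. Taking $\ell(t)=\mathbb 1[t\ge0]$ gives the perceptron result of [12] as well.

**Corollary 1.** *Theorems 1 and 2 hold, with the same summaries, for every nondecreasing loss $\ell$, and in particular for the number of misclassified points.*

## 5 Conclusion and Discussion

Once points may move by a fraction of the extent, a small summary can account for all of them, and sampling is unnecessary. In the insertion-only case the summary is an explicit weighted point set $Y$ for each class, contributing $\sum_{y\in Y}\ell\big(\pm\langle w,y\rangle+\frac\gamma4D(w,Y)\big)$ to $\tilde L(w)$. For the logistic loss this is convex in $w$. Optimizing over the summary, which [12] left open, is thus a convex program.

Finally, suppose as in [12] that the coordinates are integers bounded by $\Delta\ge2$. Every coordinate stored by Algorithm 1 arises from the input by a number of arithmetic operations and truncations that depends only on $d$. All numbers in Theorem 1 therefore have $O(\log(n\Delta/\gamma))$ bits. The moments in Theorem 2 are longer than a machine word, with $O(\gamma^{-1}\log n\log\Delta)$ bits each. The same holds for the counters of the sketch in [3], of which [12] keeps $\tilde O(\log^2n/\epsilon^3)$ copies where we keep one table per class. We do not know whether deletions can be handled in $\gamma^{-d}\,\mathrm{polylog}(n\Delta)$ bits while retaining (2).
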